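\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{THEOREM}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}

\title{Searching and Bargaining with Middlemen:\\
A Short Proof That Equilibrium Exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Nguyen, Subramanian and Berry that their
bargaining game always has a limit stationary equilibrium. As in their model,
the network is finite, and middlemen hold at most one item and do not trade with
each other. Stationary inventories are exactly binomial, so no fluid limit is
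needed. Payoffs solve a nonsingular linear system, so it suffices to apply
Brouwer's theorem to the trade probabilities alone. The proof also covers
middlemen who never trade, whose stock stays at its initial level.
\end{abstract}

\section{Introduction}

When goods reach consumers through middlemen, inventories and prices depend on
each other. The stock that middlemen carry affects how long everyone else must
search. Search times set the outside options in each negotiation, and the
negotiations in turn decide how much stock is carried.
\citet{NSB2013}, henceforth NSB, model this feedback on a network of producers,
middlemen and consumers in which each trade route has at most one middleman.
Their main general result, Theorem~3.5 of their paper, says that a
\emph{limit stationary equilibrium} always exists: in a large market, some
pattern of trade is optimal given the inventories that it generates.

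This paper gives a simpler proof, for the same class of games. Apart from
elementary linear algebra and probability, it uses only Brouwer's theorem, and
it takes about a page (Appendices~\ref{app:lemma} and~\ref{app:theorem}). We
describe three ways in which it departs from the original.

\subsection*{Exact inventories}
To show that inventories concentrate, NSB pass to a differential equation by
Kurtz's theorem, establish its global stability with a Lyapunov function, and
invoke a result on limits of stationary measures. We replace all three steps by
one identity. At every population size, the stock at a node whose middlemen
trade has a binomial stationary distribution, as detailed balance shows.

\subsection*{A fixed point in trade probabilities alone}
NSB apply Kakutani's theorem to a correspondence on trade probabilities,
inventories and payoffs together. This calls for a compact convex set of payoffs
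that the correspondence preserves.\footnote{NSB do not specify this set. Their
payoff update carries a factor $1/\ln(1/\delta)$, so for a discount factor
$\delta$ near $1$ it need not keep payoffs between $0$ and the largest consumer
value.} We remove inventories and payoffs from the fixed-point problem. In
equilibrium, a link with surplus $z$ and trade probability $\lambda$ satisfies
$\max\{z,0\}=\lambda z$. Making this substitution in advance turns the payoff
equations into a diagonally dominant linear system. What remains is an explicit
continuous map of a cube into itself, and no bound on payoffs is required.

\subsection*{Idle middlemen}
If the middlemen at a node neither buy nor sell, the formula of NSB for their
inventory reads $0/0$, and in general it has no continuous extension. This case
can occur in every equilibrium of a game (Section~\ref{sec:limit}). In our linear
system an inventory always appears multiplied by a trade rate at the same node,
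and this product is continuous. Idle middlemen therefore need no perturbation
argument.

\subsection{Related Work}

The model, the solution concept and the theorem belong to NSB. They combine the
search model of \citet{RW1987} with trading networks like those of
\citet{BEKT2009}, and take the large-market limit from \citet{Nguyen2012}. Their
convergence argument rests on \citet{EK2005} and \citet{BLB2011}. Their later
article \citep{NSB2016} studies delay in such networks. Only its abstract was
available to us, so our comparisons refer to the 2013 paper, which contains the
only earlier proof that we know.

Steady states of other matching markets are constructed by \citet{SS2000},
\citet{LN2015} and \citet{Manea2017}. \citet{Neumann2019} obtains stationary
equilibria of finite mean field games from Kakutani's theorem. In a different
model, with posted prices, \citet{Cohen2026} balances an intermediary's
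inventory by applying Brouwer's theorem and then passing to a limit. We use none
of these results.

Our tools are classical. Applying Brouwer's theorem to a map that shifts weight
toward profitable actions is the idea of \citet{Nash1951}. Closest in method is
\citet{DLMWY2021}, who treat discounted stochastic games by evaluating a strategy
profile through a linear system and then applying such a map. The truncated map
used here is the standard projection map for complementarity problems
\citep{Eaves1971}. Working with the difference between the payoffs of an owner
and a non-owner is customary in search theory \citep[e.g.,][]{DGP2005}, and the
binomial law is that of the Ehrenfest urn \citep[see][]{Kelly1979}. Our
contribution is to see that the game of NSB reduces to these tools, even when
some middlemen are idle.

Section~\ref{sec:model} recalls the game. Section~\ref{sec:eq} defines
equilibrium and states the results, and Section~\ref{sec:conc} concludes. The
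proofs are in the Appendix.

\section{The Model}\label{sec:model}

We restate the model of NSB in their notation.

\subsubsection*{Trading Network:}
The nodes of a finite directed graph $\mathcal{G}=(\mathcal{V},\E)$ are divided
into producers $\mathcal{P}$, middlemen $\M$ and consumers $\mathcal{C}$. Every
link has the form $(p,c)$, $(p,m)$ or $(m,c)$, with $p\in\mathcal{P}$, $m\in\M$
and $c\in\mathcal{C}$. Node $i$ has $N_i\ge1$ agents, each able to hold one item
of an indivisible good. Producers always hold an item, and consumers in the
market never do. An item is worth $V_c\ge0$ to a consumer at $c$, and a sale
along the link $(i,j)$ costs $C_{ij}\ge0$.

\subsubsection*{The Bargaining Process:}
Each period, a link $(i,j)$ is drawn with probability $\pi_{ij}$, and one agent
is drawn uniformly from each end. Trade is \emph{feasible} if the agent at $i$
has an item and the agent at $j$ has none. In that case a fair coin picks a
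proposer, who may make a take-it-or-leave-it offer and who pays $C_{ij}$ if it is
accepted. A producer or consumer who trades is replaced by an identical
newcomer, while middlemen stay forever. The discount factor is $\delta\in(0,1)$.
We call this game $\Gamma(\mathcal{G},\vec C,\vec V,\vec N,\delta)$.

\subsubsection*{Replicated Economy:}
The $k$th replication has $kN_i$ agents at node $i$ and discount factor
$\delta_k=\delta^{1/k}$. We write $\mu^0_m$ for the fraction of middlemen at $m$
who start with an item. It is any multiple of $1/N_m$ in $[0,1]$, and is the same
in all replications.

\section{Solution Concept And Existence Of Equilibrium}\label{sec:eq}

\subsection{Limit stationary equilibrium}\label{sec:limit}

Under a stationary strategy, an agent's behavior depends only on his node, his
holding and the current negotiation. A profile of such strategies determines
\emph{trade probabilities} $\lambda\in[0,1]^{\E}$, where $\lambda_{ij}$ is the
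probability that a feasible meeting on $(i,j)$ ends in a sale. For $m\in\M$ put
\[
a_m=\sum_{p:(p,m)\in\E}\pi_{pm}\lambda_{pm},\qquad
b_m=\sum_{c:(m,c)\in\E}\pi_{mc}\lambda_{mc}.
\]
Let $X_m$ be the number of items held at $m$ in the $k$th replication. Then
$X=(X_m)_{m\in\M}$ is a Markov chain. At most one coordinate changes in a period,
and $X_m$
\begin{equation}\label{eq:chain}
\text{rises by $1$ with probability } a_m\Big(1-\frac{X_m}{kN_m}\Big),\quad
\text{falls by $1$ with probability } b_m\frac{X_m}{kN_m}.
\end{equation}
We call $m$ \emph{idle} if $a_m+b_m=0$. The stock at an idle node never moves, so
we take the states of the chain to be those in which each idle node has its
initial stock.

A \emph{state of the economy} is a vector $\mu\in[0,1]^{\M}$, giving the fraction
of middlemen at each node who hold an item. Let $u_1(i)$ and $u_0(i)$ be the
payoffs at node $i$ with and without an item. Set $\mu_p=1$ for producers,
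$\mu_c=0$ for consumers, and $V_i=0$ for $i\notin\mathcal{C}$. Write
$x^+=\max\{x,0\}$ and
\[
r_i=2N_i\ln(1/\delta)>0 .
\]
The limiting payoff equations (10)--(14) of NSB then take a single form for all
three kinds of node:
\begin{gather}
u_1(i)=V_i+\frac1{r_i}\sum_{j:(i,j)\in\E}\pi_{ij}(1-\mu_j)\,z_{ij}^+,\qquad
u_0(i)=\frac1{r_i}\sum_{h:(h,i)\in\E}\pi_{hi}\,\mu_h\,z_{hi}^+,\label{eq:u}\\
z_{ij}=v_j-v_i-C_{ij},\qquad\text{where } v_i=u_1(i)-u_0(i).\label{eq:z}
\end{gather}
Here $v_i$ is the reservation value of an item at $i$, and $z_{ij}$ is the surplus
from a sale on $(i,j)$. The empty sums give $u_0(p)=0$ and $u_1(c)=V_c$.

\begin{definition}[NSB]\label{def:lse}
A stationary strategy profile with trade probabilities $\lambda$ is a limit
stationary equilibrium if there are $\mu$, $u$ and $z$ such that
\begin{enumerate}
\item[(a)] as $k\to\infty$, the stationary distribution of
$(X_m/(kN_m))_{m\in\M}$ converges to the point mass at $\mu$;
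\item[(b)] equations \eqref{eq:u} and \eqref{eq:z} hold;
\item[(c)] whoever proposes, $\lambda_{ij}=1$ if $z_{ij}>0$ and $\lambda_{ij}=0$
if $z_{ij}<0$.
\end{enumerate}
\end{definition}

\noindent{\it Remark:} NSB do not discuss idle nodes, but (a) needs a convention
for them. Take the line $1\to2\to3$ with $V_3=1$ and $C_{12}=C_{23}=2$. By
\eqref{eq:u}, $v_1\ge0$ and $v_3\le1$, so $z_{12}\le v_2-2$ and
$z_{23}\le-1-v_2$. If $v_2>0$ then $u_1(2)=0$, and if $v_2<0$ then $u_0(2)=0$.
Each contradicts $v_2=u_1(2)-u_0(2)$. Hence $v_2=0$, both surpluses are negative,
and node~2 is idle in every equilibrium.

\subsection{Existence of a limit stationary equilibrium}

\begin{theorem}\label{thm:main}
Every game $\Gamma(\mathcal{G},\vec C,\vec V,\vec N,\delta)$ of
Section~\ref{sec:model} has a limit stationary equilibrium, whatever the initial
stocks.
\end{theorem}
\noindent{\bf Proof:} See Appendix~\ref{app:theorem}.

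\medskip
The proof computes the surpluses $z(\lambda)$ that would result if everyone
traded according to $\lambda$, optimally or not. It then raises $\lambda_{ij}$
where the surplus is positive and lowers it where the surplus is negative. A
vector that this adjustment leaves in place is an equilibrium.

\subsection{Convergence of the trading process}

Condition (a) holds for all trade probabilities, with the state
\begin{equation}\label{eq:mu}
\mu_m(\lambda)=\frac{a_m}{a_m+b_m}\ \text{ if $m$ is not idle},\qquad
\mu_m(\lambda)=\mu_m^0\ \text{ if $m$ is idle}.
\end{equation}

\begin{lemma}\label{lem:binomial}
For every $\lambda$ and $k$, the chain $X$ has a unique stationary distribution.
Under it, the stocks $X_m$ at the nodes that are not idle are independent and
binomial with parameters $kN_m$ and $\mu_m(\lambda)$. Consequently (a) holds with
$\mu=\mu(\lambda)$.
\end{lemma}
\noindent{\bf Proof:} See Appendix~\ref{app:lemma}.

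\subsection{Semi-stationary equilibria}

NSB motivate Definition~\ref{def:lse} as a limit of \emph{semi-stationary
equilibria} of the finite replications. For the $k$th replication and a given
state $\mu$, these are defined by (b) and (c), with $2kN_i(1-\delta_k)$ in place
of $r_i$ and with $z_{ij}=\delta_k(v_j-v_i)-C_{ij}$. Our proof also yields this
description, which is not needed for Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:finite}
For each $k$, the $k$th replication has a semi-stationary equilibrium, with trade
probabilities $\lambda^k$, with respect to the state $\mu(\lambda^k)$. Every limit
point of such a sequence $(\lambda^k)$ is the vector of trade probabilities of a
limit stationary equilibrium.
\end{corollary}
\noindent{\bf Proof:} See Appendix~\ref{app:cor}.

\section{Conclusions And Future Work}\label{sec:conc}

Once trade probabilities are fixed, inventories and payoffs in the model of NSB
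can be computed directly, and existence becomes a fixed-point problem for a
continuous map of a cube. The binomial law relies on middlemen trading only with
producers and consumers. Links between middlemen would couple the inventories
and call for a different argument. We have also not treated equilibria of the
finite games in which agents react to current stocks.

\section{APPENDIX}

\subsection{Proof of Lemma~\ref{lem:binomial}}\label{app:lemma}

Idle coordinates are constant, so we omit them. For any other $m$, write
$n=kN_m$, $\mu_m=\mu_m(\lambda)$ and
$\beta_m(x)=\binom nx\mu_m^x(1-\mu_m)^{n-x}$, with $0^0=1$. Since
$\binom nx(n-x)=\binom n{x+1}(x+1)$ and $a_m(1-\mu_m)=b_m\mu_m$, we have
\[
\beta_m(x)\,a_m\frac{n-x}{n}=\beta_m(x+1)\,b_m\frac{x+1}{n}\qquad(0\le x<n).
\]
By \eqref{eq:chain}, this is detailed balance for the product distribution
$\prod_m\beta_m$, which is therefore stationary. From every state the chain can
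reach the state in which the nodes with $a_m>0$ are full and those with
$a_m=0<b_m$ are empty. So it has one closed class and one stationary
distribution. Under this distribution $X_m/(kN_m)$ has mean $\mu_m$ and variance
at most $1/(4k)$, and Chebyshev's inequality gives (a). \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

We use Brouwer's theorem: every continuous map of a finite-dimensional cube into
itself has a fixed point.

\medskip\noindent{\bf Step 1: Trading rates are continuous.}
For $\lambda\in[0,1]^{\E}$, take $\mu=\mu(\lambda)$ and define
\[
s_{ij}=\pi_{ij}\lambda_{ij}(1-\mu_j),\qquad t_{ij}=\pi_{ij}\lambda_{ij}\,\mu_i .
\]
These are continuous in $\lambda$. At a point where neither end of $(i,j)$ is
idle, this follows from \eqref{eq:mu}. At a point where one end is idle, we have
$\pi_{ij}\lambda_{ij}=0$, and continuity follows from the bounds
$0\le s_{ij},t_{ij}\le\pi_{ij}\lambda_{ij}$, which hold on the whole cube.

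\medskip\noindent{\bf Step 2: Reservation values solve a linear system.}
Consider the following equations in $v\in\mathbb{R}^{\mathcal{V}}$, one for each
node $i$, where $z_{ij}$ stands for $v_j-v_i-C_{ij}$:
\begin{equation}\label{eq:linear}
r_i(v_i-V_i)=\sum_{j:(i,j)\in\E}s_{ij}z_{ij}-\sum_{h:(h,i)\in\E}t_{hi}z_{hi}.
\end{equation}
Move the unknowns to the left. In row $i$ the diagonal coefficient is
$r_i+\sum_js_{ij}+\sum_ht_{hi}$, and the other coefficients have absolute values
summing to $\sum_js_{ij}+\sum_ht_{hi}$. As $r_i>0$, the matrix is strictly
diagonally dominant and hence invertible.\footnote{A nonzero kernel vector would
violate the row in which its entry has the largest absolute value.} By Cramer's
rule and Step~1, the solution $v(\lambda)$ is continuous in $\lambda$, and so is
$z(\lambda)$.

\medskip\noindent{\bf Step 3: A fixed point is an equilibrium.}
The map
\[
F_{ij}(\lambda)=\min\big\{1,\ \big(\lambda_{ij}+z_{ij}(\lambda)\big)^+\big\}
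\]
is continuous from $[0,1]^{\E}$ to itself. Let $\lambda$ be a fixed point, and let
$\mu$, $v$ and $z$ be the corresponding vectors. Condition (a) holds by
Lemma~\ref{lem:binomial}. If $z_{ij}>0$ and $\lambda_{ij}<1$, then
$F_{ij}(\lambda)>\lambda_{ij}$. If $z_{ij}<0$ and $\lambda_{ij}>0$, then
$F_{ij}(\lambda)<\lambda_{ij}$. Neither is possible, so (c) holds, and
$\lambda_{ij}z_{ij}=z_{ij}^+$ on every link. Now define $u_1$ and $u_0$ by
\eqref{eq:u}. The right side of \eqref{eq:linear} equals
$r_i\big(u_1(i)-V_i-u_0(i)\big)$, so $v_i=u_1(i)-u_0(i)$. This is \eqref{eq:z},
and (b) holds.

Finally, $\lambda$ comes from the following stationary strategies. In a feasible
meeting on $(i,j)$, the proposer names the responder's reservation value as the
price with probability $\lambda_{ij}$, and otherwise makes no offer. A responder
accepts exactly the prices that are at least as good for him as his reservation
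value. Whoever proposes, a sale occurs with probability $\lambda_{ij}$ and gives
the proposer the surplus $z_{ij}$. \qed

\subsection{Proof of Corollary~\ref{cor:finite}}\label{app:cor}

Dividing each surplus by $\delta_k$ turns the semi-stationary conditions into (b)
and (c) with the parameters
\[
r_i^k=2kN_i(1-\delta_k)/\delta_k\longrightarrow r_i,\qquad
C_{ij}^k=C_{ij}/\delta_k\longrightarrow C_{ij}.
\]
Steps 1--3 use nothing about the $r_i$ except that they are positive, so they
provide $\lambda^k$. Conversely, if (b) and (c) hold with $\mu=\mu(\lambda^k)$,
then $z_{ij}^+=\lambda^k_{ij}z_{ij}$, so $v$ solves \eqref{eq:linear} and
$\lambda^k$ is a fixed point of $F$ for the parameters $(r^k,C^k)$. By Cramer's
rule, $F$ is jointly continuous in $(\lambda,r,C)$ for $r>0$. Every limit point of
$(\lambda^k)$ is therefore a fixed point of $F$ for $(r,C)$, and Step~3 applies.
\qed

\begin{thebibliography}{99}

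\bibitem[Bena\"im and Le~Boudec(2011)]{BLB2011}
Bena\"im, M., J.-Y. Le~Boudec. 2011. On mean field convergence and stationary
regime. arXiv:1111.5710.

\bibitem[Blume et~al.(2009)]{BEKT2009}
Blume, L., D. Easley, J. Kleinberg, \'E. Tardos. 2009. Trading networks with
price-setting agents. \emph{Games and Economic Behavior} 67, 36--50.

\bibitem[Cohen(2026)]{Cohen2026}
Cohen, I.~R. 2026. Balanced posted prices in stationary two-sided markets.
arXiv:2610.31153.

\bibitem[Deng et~al.(2021)]{DLMWY2021}
Deng, X., N. Li, D. Mguni, J. Wang, Y. Yang. 2021. On the complexity of computing
Markov perfect equilibrium in general-sum stochastic games. arXiv:2109.01795.

\bibitem[Duffie et~al.(2005)]{DGP2005}
Duffie, D., N. G\^arleanu, L.~H. Pedersen. 2005. Over-the-counter markets.
\emph{Econometrica} 73, 1815--1847.

\bibitem[Eaves(1971)]{Eaves1971}
Eaves, B.~C. 1971. On the basic theorem of complementarity.
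\emph{Mathematical Programming} 1, 68--75.

\bibitem[Ethier and Kurtz(2005)]{EK2005}
Ethier, S.~N., T.~G. Kurtz. 2005. \emph{Markov Processes: Characterization and
Convergence}. Wiley.

\bibitem[Kelly(1979)]{Kelly1979}
Kelly, F.~P. 1979. \emph{Reversibility and Stochastic Networks}. Wiley.

\bibitem[Lauermann and N\"oldeke(2015)]{LN2015}
Lauermann, S., G. N\"oldeke. 2015. Existence of steady-state equilibria in
matching models with search frictions. \emph{Economics Letters} 131, 1--4.

\bibitem[Manea(2017)]{Manea2017}
Manea, M. 2017. Steady states in matching and bargaining.
\emph{Journal of Economic Theory} 167, 206--228.

\bibitem[Nash(1951)]{Nash1951}
Nash, J. 1951. Non-cooperative games. \emph{Annals of Mathematics} 54, 286--295.

\bibitem[Neumann(2019)]{Neumann2019}
Neumann, B.~A. 2019. Stationary equilibria of mean field games with finite state
and action space. arXiv:1901.08803.

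\bibitem[Nguyen(2012)]{Nguyen2012}
Nguyen, T. 2012. Local bargaining and endogenous fluctuations.
\emph{Proceedings of the 13th ACM Conference on Electronic Commerce}.

\bibitem[Nguyen et~al.(2013)]{NSB2013}
Nguyen, T., V.~G. Subramanian, R.~A. Berry. 2013. Searching and bargaining with
middlemen. arXiv:1302.2869.

\bibitem[Nguyen et~al.(2016)]{NSB2016}
Nguyen, T., V. Subramanian, R. Berry. 2016. Delay in trade networks.
\emph{Operations Research} 64, 646--661.

\bibitem[Rubinstein and Wolinsky(1987)]{RW1987}
Rubinstein, A., A. Wolinsky. 1987. Middlemen.
\emph{Quarterly Journal of Economics} 102, 581--593.

\bibitem[Shimer and Smith(2000)]{SS2000}
Shimer, R., L. Smith. 2000. Assortative matching and search.
\emph{Econometrica} 68, 343--369.

\end{thebibliography}
\end{document}
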